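# A Sharp Bias Bound for Huber Loss Minimization in User-level Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean can be estimated under user-level differential privacy by minimizing a Huber loss over the user-wise averages. The existing analysis places the connecting point of the loss above the typical radius of these averages, which is usually unknown. We ask what happens when the connecting point is too small, or zero. We determine the worst-case bias, up to absolute constants, for every connecting point, dimension $d$ and number $m$ of samples per user, assuming only a finite covariance. If the covariance is at most the identity, the largest bias over all connecting points is of order $d^{1/6}$ for $m=1$ and $d^{1/(4m+2)}$ for any fixed $m$. It is of order $\sqrt{\ln(2d)/m}$ once $m\ge\ln(2d)$. Thus logarithmically many samples per user make the bias almost dimension-free. As applications, we improve the deviation bound of the geometric median-of-means without any small-ball condition, and we obtain a nearly minimax private estimator that neither knows nor estimates the scale of the data.

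## 1 Introduction

Differential privacy (DP) [1] limits what a released statistic reveals about one participant. When a participant contributes many samples, all of them should be protected together. This requirement is called user-level DP [2]. Mean estimation is the basic task in this model, since it is also how gradients are aggregated in private learning.

Zhao, Lai, Shen, Li, Wu and Liu [3] proposed to release a noisy minimizer of the Huber loss over user-wise averages. This loss is quadratic up to a *connecting point* $T$ and linear beyond it. Their guarantees take $T$ large enough that most users fall in the quadratic part. Such a choice needs a moment bound, and their experiments tune $T$ for each distribution. The price of a large $T$ is clear, because the noise grows with it. The price of a small $T$ is not. At $T=0$ the estimator is the geometric median of the user-wise averages. For samples with covariance $\Sigma$, the classical bound on its bias is $\sqrt{\operatorname{tr}\Sigma/m}$, which is no better than the error of a single user.

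In this paper, we determine that price. Suppose that $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le r\sigma^2$. We show that the worst-case bias is, up to absolute constants,

$$
b(m,T)=\sigma\sqrt{\min\left\{(2r)^{\frac1{2m+1}},\ \Big(1+\frac{r\sigma^2}{mT^2}\Big)^{\frac1{2m}}\right\}-1}. \tag{1}
$$

The second entry is read as $+\infty$ when $T=0$.

This formula has two notable features. Firstly, averaging does more than divide the bias by $\sqrt m$: each additional sample lowers the *exponent* of $r$. Secondly, the dependence on $r$ never disappears. A factor $\sqrt{\ln(2r)}$ remains at $T=0$, however large $m$ is.

The difficulty is that a Huber minimizer is a weighted mean with weights inversely proportional to distance. In high dimension, a rare but tight cluster can carry most of the weight. Earlier work excludes such clusters by assumption. We allow them, and use characteristic functions to bound how far from the mean an average of independent samples can form one.

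Our contributions are as follows.

- We prove that (1) bounds the bias for every distribution with finite covariance, and we construct a matching example.
- We extend the bound to finitely many users, some of whom may be poisoned. This gives an improved guarantee for the geometric median-of-means.
- We give a polynomial-time private estimator with $T=0$ for balanced and imbalanced users. For balanced users, it is minimax up to logarithmic factors without knowing $\sigma$.

## 2 Related Work

**User-level DP.** Levy et al. [2] locate the data and then clip. The Huber approach [3] was analyzed under moment bounds on the norm. Agarwal et al. [4] obtained nearly optimal rates under directional moments by iterated clipping. Lowy [5] obtained nearly optimal rates under both kinds of condition with only $\tilde O(1/\epsilon)$ users. These methods take a moment or concentration bound as input. A clipping radius can also be selected privately [6]. For large $T$, our bias bound reduces to the familiar bias of norm truncation [4, 7], and we claim no novelty for that case.

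**Geometric median-of-means.** Minsker [8] showed that the geometric median of $O(t)$ block averages of $N$ samples has error $O(\sqrt{t\operatorname{tr}\Sigma/N})$ with probability $1-e^{-t}$. The closest work to ours is by Minsker and Strawn [9]. They bound the bias through a ratio of negative moments, and control this ratio by small-ball estimates for several classes of absolutely continuous distributions. For those classes they improve [8] by using more blocks, an idea that we adopt. Schwank and Drton [10] bound the bias when the coordinates are weakly dependent. Other estimators attain the fully sub-Gaussian rate [11, 12], which we do not claim for the geometric median.

**Techniques.** Our private algorithm is an instance of localization by regularized minimization [13]. Localization was combined with growth conditions in [14] and applied to the geometric median in [15]; see also [16]. Bounding concentration probabilities by integrals of characteristic functions goes back to Esseen [17].

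To our knowledge, neither the upper nor the lower bound in (1) was known for small $T$.

## 3 Preliminaries

There are $n$ users. User $i$ holds $m_i\ge1$ samples in $\mathbb R^d$, and $N=\sum_i m_i$. As in [3], the sizes $m_i$ are public.

**Definition 1.** (User-level DP) An algorithm $\mathcal A$ is user-level $(\epsilon,\delta)$-DP if
$$
\mathrm P(\mathcal A(\mathcal D)\in O)\le e^\epsilon\,\mathrm P(\mathcal A(\mathcal D')\in O)+\delta
$$
for all measurable $O$ and all datasets $\mathcal D,\mathcal D'$ that differ only in the samples of one user.

**Definition 2.** (Normalized Huber loss) For $T\ge0$, let $h_T(x)=\|x\|^2/(2T)$ if $\|x\|<T$, and $h_T(x)=\|x\|-T/2$ otherwise. Let $\psi(x)=x/\max\{T,\|x\|\}$, with $\psi(0)=0$.

For $T>0$, this is the loss of [3] divided by $T$. It is convex and $1$-Lipschitz, and $\psi(x)$ is a subgradient at $x$. In particular, $\langle\psi(\rho e-y),e\rangle$ is nondecreasing in $\rho$ for every unit vector $e$.

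**Assumption 1.** All samples are i.i.d. with mean $\mu$ and covariance $\Sigma$, where $\|\Sigma\|\le\sigma^2$ and $\operatorname{tr}\Sigma\le r\sigma^2$ for some $\sigma>0$ and $r\in[1,d]$.

Taking $r=d$ gives the directional second moment condition of [4].

**Definition 3.** (Bias) Let $Y$ be the average of $m$ samples, and let $\mu_T$ be any minimizer of $s\mapsto\mathbb E\,h_T(s-Y)$. The bias is $\|\mu_T-\mu\|$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $|y|_L=\sqrt{L^2+\|y\|^2}$. We write $v=\sigma\sqrt{r/m}$, so that $\mathbb E\|Y-\mu\|^2\le v^2$, and abbreviate $b=b(m,T)$. The symbols $\lesssim$ and $\sim$ hide absolute constants, while $\tilde O$ also hides logarithms. We assume $0<\epsilon\le1$ and $0<\delta\le1/e$.

## 4 The Proposed Method

This section describes the private estimator to which the bias bound will be applied. Its inputs are a connecting point $T\ge0$, a block size $M$, a radius $R\ge\|\mu\|$, a precision $\xi\in(0,R)$ and a confidence parameter $t\ge1$.

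Keep the first $\min\{m_i,M\}$ samples of each user, and list them user by user. Cut the list into consecutive blocks of $M$ samples and discard the remainder. Let $y_1,\dots,y_{n_b}$ be the block averages, and define
$$
F(s)=\sum_{i=1}^{n_b}h_T(s-y_i).
$$
If all users have $m=M$ samples, the blocks are the users, and the minimizer of $F$ is the estimator of [3] before clipping and noise.

Set $J=\lceil\log_2(R/\xi)\rceil$ and
$$
\zeta=\frac{13\sqrt{J\ln(1/\delta)}}{\epsilon},\qquad
\kappa=2+2\zeta\Big(\sqrt d+\sqrt{2(t+\ln J)}\Big),\qquad
\lambda_j=\frac{2^j\kappa}{R}.
$$
Start from $z_0=0$. For $j=0,\dots,J-1$, deterministically compute a point $\tilde s_j$ within $1/\lambda_j$ of
$$
s_j=\arg\min_s\Big\{F(s)+\frac{\lambda_j}2\|s-z_j\|^2\Big\},
$$
and draw $z_{j+1}\sim\mathcal N(\tilde s_j,(\zeta/\lambda_j)^2I)$. The output is $\hat\mu=z_J$. For constant $t$, we have $\kappa=\tilde O(\sqrt d/\epsilon)$.

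**Theorem 1.** *The estimator $\hat\mu$ is user-level $(\epsilon,\delta)$-DP. It can be computed with $O(Nd+Jn_b^3d)$ arithmetic operations.*

The proof is given in Appendix A.

## 5 Analysis: Balanced Users

In this section $m_i=m=M$ for all $i$. Define
$$
G(\rho,e)=\mathbb E\langle\psi(\mu+\rho e-Y),e\rangle .
$$
If $G(\rho,e)>0$ for every unit vector $e$, then by convexity every minimizer lies within $\rho$ of $\mu$. We bound $G$ separately in two ranges of $T$. The three lemmas below are stated under Assumption 1, with $\mu=0$ and $\|e\|=1$.

*1) Large connecting point.* If $T>4v$, most users are in the quadratic part, and the bias is comparable to that of clipping.

**Lemma 1.** *If $T>4v$, then $\|\mathbb E\psi(Y)\|\le\min\{2b/T,\,1/16\}$. Moreover, for all $y$ and $\rho>0$,*
$$
\langle\psi(\rho e-y),e\rangle\ge\min\Big\{\frac\rho T,\frac12\Big\}\mathbf 1\Big(\|y\|\le\frac T2\Big)-\langle\psi(y),e\rangle .
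$$

*2) Small connecting point.* If $T\le4v$, the quadratic part may contain no users at all. We first replace the weights of the Huber loss by smooth weights centered at the mean.

**Lemma 2.** *For all $y$, $T\ge0$ and $\rho>0$, with $L=\rho+T$,*
$$
\langle\psi(\rho e-y),e\rangle\ge\frac{\rho-5|\langle y,e\rangle|}{2|y|_L}.
$$

Both lemmas are proved in Appendix B. It remains to see how much a projection of $Y$ grows when its distribution is reweighted by $1/|Y|_L$. This is the main step of the paper.

**Lemma 3.** *Let $L>0$, $\theta=(1+v^2/L^2)^{1/(2m)}$ and $B=\sigma\sqrt{\theta-1+1/m}$. If $L\ge432B$, then*
$$
\mathbb E\frac{\langle Y,e\rangle^2}{|Y|_L}\le(110B)^2\;\mathbb E\frac1{|Y|_L}.
$$

The proof is given in Appendix C. The reweighted distribution has density at most $\theta^m$ with respect to the original one, so a direct argument inflates the second moment by $\theta^m$. Lemma 3 says that this factor is shared equally among the $m$ samples. For symmetric distributions and even $m$, this follows from Hölder's inequality for the characteristic function. In general, we must also show that cancellation between large samples contributes little weight.

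### 5.1 Bias

**Theorem 2.** *Under Assumption 1, for all $m\ge1$ and $T\ge0$, we have $G(\rho,e)>0$ whenever $\rho\ge10^4\,b(m,T)$ and $\|e\|=1$. Consequently,*
$$
\|\mu_T-\mu\|\le10^4\,b(m,T).
$$

**Theorem 3.** *For all $\sigma>0$, $m\ge1$, $T\ge0$ and integers $r\in[1,d]$, some distribution on $r+1$ points satisfies Assumption 1 and has*
$$
\|\mu_T-\mu\|\ge\tfrac14\,b(m,T)
$$
*for every minimizer $\mu_T$.*

The proofs are given in Appendices D and E. The example explains the exponent. Let $\sigma=1$ and $T=0$. A sample may sit at a fixed point at distance $\beta$ from the mean with probability $1/(1+\beta^2)$. A fraction $(1+\beta^2)^{-m}$ of the users then have their average exactly there. The other users lie at distance about $v$, almost orthogonally to the displacement, so they pull back with force only about $\beta/v$. For fixed $m$, the two forces balance when $\beta^{2m+1}$ is of order $\sqrt r$.

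**Remark 1.** Formula (1) contains the following regimes.

- For fixed $m$, $b(m,0)$ is of order $\sigma r^{1/(4m+2)}$. In particular, the mean and the geometric median of any distribution are within $O(\|\Sigma\|^{1/3}(\operatorname{tr}\Sigma)^{1/6})$ of each other, and this order is attained.
- If $T\ge v$, then $b\sim\sigma^2\sqrt r/(mT)$.
- If $m\ge\ln(2r)$, then $e^x-1\le2x$ on $[0,1]$ gives
$$
b(m,T)\le\sigma\sqrt{\frac{\ln(2r)}m}\qquad\text{for all }T\ge0. \tag{2}
$$
This is tight at $T=0$. Hence a dimension-free bias bound, such as those in [9], cannot hold under Assumption 1 alone.

### 5.2 Estimation Error

We now pass to $n$ users. An adversary may inspect all samples and replace the data of up to $k$ users before the algorithm runs. Define
$$
\mathcal E(k)=b(m,T)+\sigma\sqrt{\frac{r+t}{mn}}+\frac{(v+T)(k+t)}n .
$$

**Theorem 4.** *There is an absolute constant $C_0\ge1$ such that, under Assumption 1, the following hold for all $T\ge0$, $t\ge1$ and $k\ge0$.*

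*(a) If $n\ge C_0(k+t)$, then with probability at least $1-2e^{-t}$, every minimizer $\hat\mu_0$ of $F$ satisfies $\|\hat\mu_0-\mu\|\lesssim\mathcal E(k)$.*

*(b) If $n\ge C_0(k+\kappa+t)$, then with probability at least $1-3e^{-t}$, $\|\hat\mu-\mu\|\lesssim\mathcal E(k+\kappa)+\xi$.*

**Corollary 1.** *Under Assumption 1, split $N$ samples into $n=\lceil C_0t\sqrt{r/\ln(2r)}\rceil$ blocks of size $\lfloor N/n\rfloor$, where $t\ge1$. Suppose that this size is at least $\ln(2r)$. With probability at least $1-2e^{-t}$, every geometric median $\hat\mu_0$ of the block averages satisfies*
$$
\|\hat\mu_0-\mu\|\lesssim\sigma\sqrt{\frac rN}+\sigma\big(r\ln(2r)\big)^{1/4}\sqrt{\frac tN}.
$$

Both are proved in Appendix F.

**Remark 2.** Under the same assumption, the bound of [8] is $\sigma\sqrt{rt/N}$. Corollary 1 lowers the coefficient of $\sigma\sqrt{t/N}$ from $r^{1/2}$ to nearly $r^{1/4}$. The error therefore has the optimal order $\sigma\sqrt{r/N}$ for all $t\le\sqrt{r/\ln(2r)}$.

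**Remark 3.** Let $k=0$, let $t$ be constant, and suppose that $m\ge\ln(2r)$ and $C_0(\kappa+t)\le n\le\kappa\sqrt r$. By (2), the bias is at most $\sqrt{\ln(2r)}$ times the privacy term $v\kappa/n$. Thus every $T\in[0,v]$ gives the same guarantee up to this factor.

The guarantee uses $\|\Sigma\|$ and $\operatorname{tr}\Sigma$ together, although at $T=0$ the algorithm knows neither. For example, with $r=\sqrt d$, $n=d^{3/4}$ and $\epsilon=1$, the error is $\tilde O(\sigma/\sqrt m)+O(\xi)$. The second-moment rates in [5], each optimal for one constraint alone, are larger by factors $d^{1/8}$ and $d^{1/4}$.

## 6 Analysis: Imbalanced Users

Now the sizes $m_i$ may differ. The loss in [3] gives each user a weight $w_i$ and a connecting point $T_i$. Since Theorem 2 controls the sign of each user's contribution, it applies to all such choices, with $c_i=w_iT_i$ below.

**Theorem 5.** *Let $Y_i$ be the average of user $i$, and let $c_i\ge0$ be not all zero. Under Assumption 1, every minimizer of $\sum_ic_i\,\mathbb E\,h_{T_i}(s-Y_i)$ is within $10^4\max_ib(m_i,T_i)$ of $\mu$.*

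This bound can be dominated by users with few samples. The blocks of Section 4 avoid the problem by pooling such users. We measure imbalance as in [3].

**Assumption 2.** For some $\gamma\ge1$, the users with $m_i>\gamma N/n$ hold at most $N/2$ samples in total.

**Theorem 6.** *Let $T=0$, $\kappa_1=3C_0(\kappa+t)$ and*
$$
M=\left\lceil\max\Big\{\frac{\gamma N\ln(3d)}n,\ \frac N{8\kappa_1\sqrt d}\Big\}\right\rceil .
$$
*Suppose that Assumptions 1 and 2 hold, that $n\ge8\gamma\kappa_1\ln(3d)$, and that at most $\kappa$ users are poisoned. With probability at least $1-3e^{-t}$,*
$$
\|\hat\mu-\mu\|\lesssim\sigma\sqrt{\ln(3d)}\left(\sqrt{\frac{\kappa_1\sqrt d}N}+\kappa_1\sqrt{\frac{\gamma d}{Nn}}\right)+\xi .
$$

Both theorems are proved in Appendix G. For constant $t$ and negligible $\xi$, the error is
$$
\tilde O\left(\sigma\sqrt{\frac d{N\epsilon}}+\frac{\sigma d\sqrt\gamma}{\epsilon\sqrt{Nn}}\right).
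$$
For balanced users, $r=d$ and sufficiently small $\delta$, this matches the lower bound of [4] up to logarithms. That rate is also attained in [4, 5]. What Theorem 6 adds is that the quadratic part of the Huber loss is not needed to reach it, so no parameter has to be matched to $\sigma$.

## 7 Numerical Examples

The distribution of Theorem 3 has an exactly computable bias at $T=0$. Let $\Sigma=I$ and $r=d$. Appendix E shows that the bias equals $\beta$ whenever
$$
m\beta^2(1+\beta^2)^{2m}<r. \tag{3}
$$
The table lists values of $\beta$ satisfying (3) for $d=10^6$. These are exact examples rather than simulations.

| $m$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| One-dimensional bound $1/\sqrt m$ | 1 | 0.71 | 0.58 | 0.32 | 0.10 |
| Bias $\beta$ of the example | 9.9 | 3.6 | 2.3 | 0.89 | 0.24 |
| Classical bound $\sqrt{d/m}$ | 1000 | 707 | 577 | 316 | 100 |

A second sample per user divides the attained bias by $2.75$, whereas it divides the standard deviation only by $\sqrt2$.

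## 8 Conclusion

We have determined the order of the worst-case bias of Huber loss minimization over user-wise averages, for all connecting points. A small connecting point costs a power of the dimension when users hold a bounded number of samples. It costs only the square root of a logarithm when they hold logarithmically many. This gives improved guarantees for the geometric median-of-means, with and without privacy.

**Limitations:** (1) The constants are large, and the upper bounds are meant to identify orders of magnitude. (2) We treat second moments only, and the sharp bias under higher directional moments remains open. (3) The private estimator needs about $\sqrt d/\epsilon$ users, more than [5], and its error under poisoning grows with $\sqrt r$.

## A Proof of Theorem 1

**Privacy.** A user occupies at most $M$ consecutive positions, and thus meets at most two blocks. Changing one user therefore changes $F$ by a $4$-Lipschitz function. For fixed $z_j$, strong convexity gives $\lambda_j\|s_j-s_j'\|^2\le4\|s_j-s_j'\|$. Hence $\tilde s_j$ has sensitivity at most $6/\lambda_j$.

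We use three facts on zero-concentrated DP (zCDP) from [18]:

- Gaussian noise of standard deviation $\tau$ makes a statistic of sensitivity $\Delta$ satisfy $\Delta^2/(2\tau^2)$-zCDP.
- The parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.

Here $\varrho=18J/\zeta^2\le\epsilon^2/(9\ln(1/\delta))$, and $\epsilon^2/9+2\epsilon/3\le\epsilon$.

**Running time.** The ball of radius $n_b/\lambda_j$ around $z_j$ contains $s_j$, and the regularized objective is $2n_b$-Lipschitz on it. After $I$ steps, the projected subgradient method for strongly convex functions has objective gap at most $8n_b^2/(\lambda_jI)$ [19, Theorem 3.9]. Thus $I=16n_b^2$ steps give distance at most $1/\lambda_j$. Each step costs $O(n_bd)$. ∎

In Appendices B–F, the data are rescaled so that $\sigma=1$. In Appendices B–D, we also take $\mu=0$.

## B Proof of Lemmas 1 and 2

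We use $e^x-1\ge x$ and $\ln(1+x)\ge x/(1+x)$. They give
$$
(2r)^{\frac1{2m+1}}-1\ge\frac1{5m},\qquad
\Big(1+\frac{v^2}{T^2}\Big)^{\frac1{2m}}-1\ge\frac{v^2}{2m(v^2+T^2)}. \tag{4}
$$

**Lemma 1.** For $T>4v$, (4) yields $b^2\ge v^2/(3mT^2)$. Since $\mathbb EY=0$ and $T\psi(Y)=Y\min\{1,T/\|Y\|\}$, the Cauchy–Schwarz and Markov inequalities give
$$
T|\mathbb E\langle\psi(Y),e\rangle|\le\mathbb E\big[|\langle Y,e\rangle|\mathbf 1(\|Y\|>T)\big]\le\frac v{\sqrt m\,T}.
$$
The right side is at most $2b$. It is also at most $v^2/T\le T/16$, because $1/\sqrt m\le v$.

For the pointwise bound, monotonicity gives $\langle\psi(\rho e-y),e\rangle\ge-\langle\psi(y),e\rangle$ for all $y$. If $\|y\|\le T/2$, compare instead with $\rho'=\min\{\rho,T/2\}$, at which $\psi(\rho'e-y)=\rho'e/T-\psi(y)$. ∎

**Lemma 2.** Put $x=\langle y,e\rangle$, $D=\max\{T,\|\rho e-y\|\}$ and $f=\langle\psi(\rho e-y),e\rangle$. Then $Df=\rho-x$ and $|f|\le1$. By the triangle inequality,
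$$
D\le L+\|y\|\le2|y|_L,\qquad |y|_L\le\rho+T+\|y\|\le2(\rho+D).
$$
If $x<\rho$, then $f=(\rho-x)/D\ge(\rho-x)/(2|y|_L)$, which suffices. If $x\ge\rho$, then $(D+\rho)f\ge-x$. Hence $f\ge-2x/|y|_L\ge(\rho-5x)/(2|y|_L)$. ∎

## C Proof of Lemma 3

Let $K(y)=L/|y|_L\in(0,1]$. Since $K(y)$ is convex and decreasing in $\|y\|^2$, Jensen's inequality gives
$$
\mathbb EK(Y)\ge\theta^{-m}. \tag{5}
$$
If $m=1$, then $B^2=\theta$ and $\mathbb E[\langle Y,e\rangle^2K(Y)]\le1\le B^2\,\mathbb EK(Y)$. From now on, $m\ge2$.

Let $\omega=\eta\Gamma/L$, where $\eta\sim\mathcal N(0,1)$ and $\Gamma\sim\mathcal N(0,I_d)$ are independent. Then
$$
\mathbb E_\omega e^{\mathrm i\langle\omega,y\rangle}=\mathbb E_\eta e^{-\eta^2\|y\|^2/(2L^2)}=K(y). \tag{6}
$$
Write $X_1,\dots,X_m$ for the samples, and define
$$
S_j=\frac1m\sum_{i\le j}X_i,\qquad
\varphi(\omega)=\mathbb Ee^{\mathrm i\langle\omega,X_1\rangle/m},\qquad
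A_j=\mathbb E_\omega|\varphi(\omega)|^j,
$$
with $A_0=1$. By Hölder's inequality, $A_j^{1/j}$ is nondecreasing in $j\ge1$.

Let $\nu$ be the largest even integer not exceeding $m$, and put $\alpha=\max\{A_\nu^{1/\nu},1/\theta\}\le1$. We prove
$$
\mathbb E[\langle Y,e\rangle^2K(Y)]\le9B^2\alpha^m,\qquad
\mathbb EK(Y)\ge\frac{\alpha^m}{1300}. \tag{7}
$$
These imply the lemma, since $9\cdot1300<110^2$.

**Step 1: weighted second moments.** Let $l\in\{\nu,m\}$ and $j\le l$. Let $Z=\frac1m\sum_{i\le l}\pm X_i$, with any fixed signs. We claim that
$$
\mathbb E[\langle S_j,e\rangle^2K(Z)]\le9B^2\alpha^l. \tag{8}
$$
Put $x_i=\langle X_i,e\rangle$. Since $\mathbb Ex_i=0$ and $\mathbb Ex_i^2\le1$,
$$
\big|\mathbb E[x_ie^{\mathrm i\langle\omega,X_i\rangle/m}]\big|^2
=\big|\mathbb E[x_i(e^{\mathrm i\langle\omega,X_i\rangle/m}-\varphi)]\big|^2\le1-|\varphi|^2 .
$$
Insert (6) and use independence. For distinct $i,i'\le l$, this gives
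$$
\mathbb E[x_i^2K(Z)]\le A_{l-1},\qquad
|\mathbb E[x_ix_{i'}K(Z)]|\le A_{l-2}-A_l .
$$
We may either use $\langle S_j,e\rangle^2\le\frac1m\sum_{i\le j}x_i^2$ or expand the square. Let $a=A_{l-1}^{1/(l-1)}$, so that $A_{l-2}\le a^{l-2}$ and $A_l\ge a^l$. The left side of (8) is then at most
$$
\min\Big\{a^{l-1},\ \frac{a^{l-1}}m+a^{l-2}(1-a^2)\Big\}\le3a^{l-1}\Big(1-a+\frac1{l-1}\Big).
$$
Here the first entry is used when $a\le1/2$, and the second when $a>1/2$.

The right side is nondecreasing in $a\in[0,1]$. Moreover, $a\le\alpha$ because $l-1\le\nu$, and $1/(l-1)\le3/m$. Using $1/\alpha\le\theta$ and $m\ge2$, we obtain the bound
$$
3\alpha^l\Big(\theta-1+\frac{3\theta}m\Big)\le9B^2\alpha^l .
$$
This proves (8), and hence the first part of (7).

If $\alpha=1/\theta$, the second part of (7) follows from (5). We therefore assume from now on that $\alpha^\nu=A_\nu$.

**Step 2: the two halves rarely cancel.** Let $U=S_{\nu/2}$ and $V=S_\nu-U$. They are i.i.d., so (6) gives
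$$
\mathbb EK(U-V)=A_\nu,\qquad \mathbb EK(U)\le\sqrt{A_\nu}.
$$
Fix $z\ne0$, and let $H$ be the closed ball of radius $\|z\|/2$ around $z$. Every $y\in H$ satisfies $\langle y,z/\|z\|\rangle\ge\|z\|/2$. By (6), Cauchy–Schwarz in $\omega$, and (8) in the direction $z/\|z\|$,
$$
\begin{aligned}
\big(\mathbb E[K(V-z)\mathbf 1_H(V)]\big)^2
&\le\mathbb E_\omega\big|\mathbb E[e^{\mathrm i\langle\omega,V\rangle}\mathbf 1_H(V)]\big|^2\\
&=\mathbb E[K(U-V)\mathbf 1_H(U)\mathbf 1_H(V)]\le\frac{36B^2A_\nu}{\|z\|^2}.
\end{aligned}
$$
Define the events $E_\pm=\{\|U\|\ge L,\ \|U\pm V\|\le\|U\|/2\}$. Condition on $U$ and take $z=\mp U$. Since $1/\|U\|\le\sqrt2K(U)/L$ when $\|U\|\ge L$,
$$
\mathbb E[K(U\pm V)\mathbf 1(E_\pm)]\le\frac{6\sqrt2B}L\sqrt{A_\nu}\;\mathbb EK(U)\le\frac{9B}LA_\nu\le\frac{A_\nu}{48}. \tag{9}
$$
Outside $E_-$, we have $\|U\|\le2|U-V|_L$. As $|\cdot|_L$ is even and $1$-Lipschitz, it follows that
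$$
|U+V|_L\le|U-V|_L+2\|U\|\le5|U-V|_L .
$$
Thus $A_\nu\le A_\nu/48+5\,\mathbb EK(S_\nu)$, and so
$$
\mathbb EK(S_\nu)\ge A_\nu/6. \tag{10}
$$
If $m$ is even, this completes the proof.

**Step 3: odd $m$.** Now $m=\nu+1$. Define
$$
E=\Big\{\max_{j\le\nu}\|X_j\|/m>5|S_\nu|_L\Big\}.
$$
Fix samples in $E$, and let $j$ attain the maximum. The average of $(X_j-X_i)/m$ over $i\le\nu$ is $X_j/m-S_\nu/\nu$. Hence some $j'$ satisfies $\|X_j-X_{j'}\|/m>4|S_\nu|_L$.

Let $I$ be a uniformly random subset of $\{1,\dots,\nu\}$ of size $\nu/2$, and put $U_I=\frac1m\sum_{i\in I}X_i$. With probability at least $1/2$, $I$ contains exactly one of $j,j'$. Exchanging $j$ and $j'$ pairs up such subsets. In each pair, at least one subset has $\|U_I\|>2|S_\nu|_L$.

So, with probability at least $1/4$ over $I$, the event $E_+$ holds with $(U_I,S_\nu-U_I)$ in place of $(U,V)$. Exchangeability and (9) give
$$
\mathbb E[K(S_\nu)\mathbf 1(E)]\le4\,\mathbb E[K(S_\nu)\mathbf 1(E_+)]\le A_\nu/12. \tag{11}
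$$

Let $W=\min\{K(S_\nu),K(X_1/m),\dots,K(X_\nu/m)\}$. Outside $E$, we have $|X_j/m|_L\le6|S_\nu|_L$ for all $j\le\nu$, so $W\ge K(S_\nu)/6$. By (10) and (11), $\mathbb EW\ge A_\nu/72$.

For $u\in(0,1)$, independence gives $\mathrm P(W>u)\le\mathrm P(K(X_m/m)>u)^\nu$. Also, $|Y|_L\le|S_\nu|_L+|X_m/m|_L$, so $K(Y)\ge\frac12\min\{W,K(X_m/m)\}$. Since $X_m$ is independent of $W$,
$$
\begin{aligned}
\mathbb EK(Y)&\ge\frac12\int_0^1\mathrm P(W>u)\,\mathrm P(K(X_m/m)>u)\,du\\
&\ge\frac12\int_0^1\mathrm P(W>u)^{1+1/\nu}\,du\\
&\ge\frac12\Big(\frac{A_\nu}{72}\Big)^{1+1/\nu}\ge\frac{\alpha^m}{1300}.
\end{aligned}
$$
The third inequality is Jensen's. The last uses $\nu\ge2$ and $2\cdot72^{3/2}<1300$. This proves (7). ∎

## D Proof of Theorem 2

Let $\rho\ge10^4b$.

**Case 1: $T>4v$.** Markov's inequality gives $\mathrm P(\|Y\|\le T/2)\ge3/4$. By Lemma 1,
$$
G(\rho,e)\ge\frac34\min\Big\{\frac\rho T,\frac12\Big\}-\min\Big\{\frac{2b}T,\frac1{16}\Big\}>0 .
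$$

**Case 2: $T\le4v$.** Take $L=\rho+T$ in Lemma 3. By (4), $mb^2\ge1/34$. We claim that
$$
\theta-1\le2b^2+1/m. \tag{12}
$$
If the second entry attains the minimum in (1), then $L\ge T$ gives $\theta-1\le b^2$.

Otherwise $2r=(1+b^2)^{2m+1}$ and $mb^2\ge1/5$, so $(1+b^2)/(2mb^2)\le3$. Since $L\ge b$,
$$
\theta^{2m}\le1+\frac r{mb^2}=1+(1+b^2)^{2m}\,\frac{1+b^2}{2mb^2}\le4(1+b^2)^{2m}.
$$
Thus $\theta\le2^{1/m}(1+b^2)\le(1+1/m)(1+b^2)$, which proves (12).

It follows that $B^2\le2b^2+2/m\le70b^2$. Hence $B\le9b$ and $L\ge432B$. Lemma 3 and Cauchy–Schwarz give
$$
\mathbb E\frac{|\langle Y,e\rangle|}{|Y|_L}\le1000\,b\;\mathbb E\frac1{|Y|_L}. \tag{13}
$$
By Lemma 2, $G(\rho,e)\ge\frac12(\rho-5000b)\,\mathbb E[1/|Y|_L]>0$. ∎

## E Proof of Theorem 3

Let $e_1,\dots,e_r$ be coordinate vectors and $u=r^{-1/2}\sum_{i\le r}e_i$. Fix $\beta>0$ and put $q=1/(1+\beta^2)$. Let $X=0$ with probability $q$. Otherwise, let $X$ be uniform on the points
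$$
p_i=\frac{\sqrt r\,e_i+(q^{-1/2}-1)u}{\sqrt{1-q}},\qquad i=1,\dots,r.
$$
Each $p_i$ has $\langle p_i,u\rangle=1/\sqrt{q(1-q)}$, and their components orthogonal to $u$ sum to zero. Hence $\mu=\beta u$, the variance along $u$ is $1$, and the cross-covariance vanishes. The orthogonal component has covariance $I_r-uu^\top$, where $I_r$ projects onto the first $r$ coordinates. Thus $\Sigma=I_r$, and Assumption 1 holds.

Let $Q\sim\mathrm{Bin}(m,1-q)$ count the nonzero samples in $Y$. Since $\langle p_i,p_j\rangle\ge0$ and $\|p_i\|^2\ge r/(1-q)$, we have $\|Y\|^2\ge Qr/(m^2(1-q))$. Therefore, when $Q\ge1$,
$$
0\le\frac{\langle Y,u\rangle}{\|Y\|}\le\sqrt{\frac Q{qr}}\le\frac Q{\sqrt{qr}}. \tag{14}
$$
Evaluate the slope at $\beta u/2$. With probability $q^m$, $Y=0$. Otherwise, monotonicity gives $\langle\psi(\beta u/2-Y),u\rangle\ge-\langle Y,u\rangle/\|Y\|$. Since $\mathbb EQ=mq\beta^2$,
$$
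\mathbb E\langle\psi(\beta u/2-Y),u\rangle\ge\frac{q^m\beta}{\max\{2T,\beta\}}-m\beta^2\sqrt{\frac qr}.
$$
This is positive provided that
$$
m^2\beta^2(1+\beta^2)^{2m-1}\max\{4T^2,\beta^2\}<r. \tag{15}
$$
Take $\beta=b/2$, and write $1+b^2=(1+\beta^2)+3\beta^2$. By (1) and the binomial theorem,
$$
2r\ge(1+b^2)^{2m+1}\ge18m^2\beta^4(1+\beta^2)^{2m-1}.
$$
If $T>0$, we likewise have
$$
\frac r{mT^2}\ge(1+b^2)^{2m}-1\ge6m\beta^2(1+\beta^2)^{2m-1}.
$$
These inequalities imply (15).

The population loss is convex. It is invariant under permutations of the first $r$ coordinates and sign changes of the others. Averaging over these symmetries shows that $\langle\mu_T,u\rangle u$ is a minimizer whenever $\mu_T$ is. The positive slope forces $\langle\mu_T,u\rangle\le\beta/2$. Thus $\|\mu_T-\mu\|\ge\beta/2=b/4$. ∎

**Condition (3).** Let $T=0$ and let $\beta$ be arbitrary. By symmetry, $\mathbb E\psi(-Y)$ is parallel to $u$. By (14) and Jensen's inequality, its norm is at most $\sqrt{\mathbb EQ/(qr)}=\beta\sqrt{m/r}$. The subdifferential of the population loss at $0$ is the ball of radius $q^m$ around this vector. Under (3), the ball contains $0$ in its interior. The origin is then the unique minimizer, and the bias is $\beta$.

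## F Proof of Theorem 4 and Corollary 1

Let $Y_1,\dots,Y_n$ be the averages before poisoning. We first prove the following claim for a sufficiently large absolute constant $C_1$.

**Claim.** For real $k\ge0$, if $n\ge C_1(k+t)$ and $\rho=C_1\mathcal E(k)$, then with probability at least $1-2e^{-t}$,
$$
\sum_{i=1}^n\langle\psi(\mu+\rho e-Y_i),e\rangle>k\quad\text{for all unit vectors }e. \tag{16}
$$
To prove it, translate so that $\mu=0$. Write $P_n$ for the empirical average.

**Case 1: $T>4v$.** By Lemma 4(a) in Appendix H, with probability at least $1-e^{-t}$,
$$
P_n\mathbf 1(\|Y\|\le T/2)\ge\frac38-\frac tn\ge\frac13 .
$$
Apply Lemma 4(b) to the functions $\langle\psi(Y)-\mathbb E\psi(Y),e\rangle$. They are bounded by $2$ and have variance at most $1/(mT^2)$. The expected supremum is at most $v/(T\sqrt n)$. Together with Lemma 1, this gives, with probability at least $1-e^{-t}$,
$$
\|P_n\psi(Y)\|+\frac kn\le\min\Big\{\frac{2b}T,\frac1{16}\Big\}+\frac1T\Big(\frac{2v}{\sqrt n}+\sqrt{\frac{2t}{mn}}\Big)+\frac{3t+k}n .
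$$
For large $C_1$, the right side is less than $\rho/(3T)$. It is also less than $1/6$, because $1/\sqrt m\le v<T/4$ and $n\ge C_1(k+t)$. The pointwise bound of Lemma 1 now gives (16).

**Case 2: $T\le4v$.** Let $L=\rho+T$, and define
$$
A=\mathbb E\frac\rho{|Y|_L},\qquad f_e(y)=\frac{|\langle y,e\rangle|}{|y|_L}\in[0,1].
$$
Jensen's inequality gives
$$
A\ge\frac{\rho}{\rho+5v}\ge\min\Big\{\frac12,\frac{\rho}{10v}\Big\}.
$$
For $C_1\ge4\cdot10^4$, (13) gives $\operatorname{Var}f_e\le\mathbb Ef_e\le A/40$.

Let $\varepsilon_i$ be independent random signs. By symmetrization and contraction (Lemma 4(c)),
$$
\mathbb E\sup_e(P_nf_e-\mathbb Ef_e)\le\frac2n\,\mathbb E\Big\|\sum_i\frac{\varepsilon_iY_i}{|Y_i|_L}\Big\|\le\frac2{\sqrt n}.
$$
By Lemma 4(a) and (b), with probability at least $1-2e^{-t}$,
$$
P_n\frac\rho{|Y|_L}\ge\frac A2-\frac tn,\qquad
\sup_eP_nf_e\le\frac A{20}+\frac4{\sqrt n}+\frac{2t}n .
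$$
Lemma 2 then gives, for all $e$,
$$
P_n\langle\psi(\rho e-Y),e\rangle\ge\frac A8-\frac{10}{\sqrt n}-\frac{6t}n .
$$
We have $\rho/v\ge C_1(n^{-1/2}+(k+t)/n)$ and $n\ge C_1(k+t)$. So the right side exceeds $k/n$ for large $C_1$. This proves the claim.

**Part (a).** Take $C_0=2C_1$, and apply the claim with $2k$ in place of $k$. Poisoning $k$ users lowers the sum in (16) by at most $2k$. The slope of $F$ therefore remains positive along every ray from $\mu$ at distance $\rho=C_1\mathcal E(2k)$. All minimizers lie within this distance, and $\mathcal E(2k)\le2\mathcal E(k)$.

**Part (b).** Apply the claim with $2k+\kappa$ in place of $k$, so that $\rho\le2C_1\mathcal E(k+\kappa)$. By monotonicity of subgradients along rays, the poisoned loss satisfies
$$
\langle g,s-\mu\rangle>\kappa\|s-\mu\|\quad\text{whenever }\|s-\mu\|>\rho\text{ and }g\in\partial F(s). \tag{17}
$$
Put $\ell_j=2^{-j}R=\kappa/\lambda_j$. By Lemma 4(d) and a union bound, with probability at least $1-e^{-t}$, every round satisfies
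$$
\|z_{j+1}-s_j\|\le\frac{\kappa}{2\lambda_j}=\ell_{j+1}.
$$

We show by induction that $\|z_j-\mu\|\le\rho+\ell_j$. This holds for $j=0$. Assume it for $j$, and suppose that $\|s_j-\mu\|>\rho$. Let $e$ be the direction of $s_j-\mu$. Optimality gives $g=\lambda_j(z_j-s_j)\in\partial F(s_j)$, and
$$
\langle g,e\rangle\le\lambda_j\big(\|z_j-\mu\|-\|s_j-\mu\|\big)<\kappa .
$$
This contradicts (17). Hence $\|s_j-\mu\|\le\rho$, and so $\|z_{j+1}-\mu\|\le\rho+\ell_{j+1}$. Finally, $\ell_J\le\xi$. ∎

**Corollary 1.** Since $r\ge\ln(2r)$, we have $n\ge C_0t$. The block size $m$ satisfies $mn\ge N/2$. Part (a) with $T=k=0$, together with (2), bounds the error by a constant times
$$
\sqrt{\frac{n\ln(2r)}N}+\sqrt{\frac{r+t}N}+t\sqrt{\frac r{nN}} .
$$
Substituting $n\sim t\sqrt{r/\ln(2r)}$ gives the result. ∎

## G Proof of Theorems 5 and 6

**Theorem 5.** Take $\rho=10^4\max_ib(m_i,T_i)$. By Theorem 2, each user's expected loss has positive slope along every ray from $\mu$ at distance $\rho$. The weighted sum has the same property, so its minimizers lie within $\rho$ of $\mu$. ∎

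**Theorem 6.** The first entry in the definition of $M$ is at least $\ln(3d)>1$. Hence rounding up at most doubles the maximum, and the condition on $n$ gives $M\le N/(4\kappa_1)$.

Since $M\ge\gamma N/n$, Assumption 2 shows that at least $N/2$ samples are listed. Thus
$$
n_b\ge\Big\lfloor\frac N{2M}\Big\rfloor\ge\frac N{4M}\ge\kappa_1 .
$$
Before poisoning, the blocks are i.i.d. At most $2\kappa$ of them are poisoned.

Apply Theorem 4(b) to the blocks, with $r=d$. Since $M\ge\ln(2d)$, (2) applies, and
$$
\|\hat\mu-\mu\|\lesssim\sigma\sqrt{\frac{\ln(2d)}M}+\sigma\sqrt{\frac{d+t}N}+\frac{\sigma\kappa_1\sqrt{dM}}N+\xi .
$$
For the first term, use $M\ge N/(8\kappa_1\sqrt d)$. For the second, use $d+t\le\kappa_1\sqrt d$. For the third, use
$$
M\le\frac{2\gamma N\ln(3d)}n+\frac N{4\kappa_1\sqrt d}.
$$
This gives the stated bound. ∎

## H Common Lemmas

**Lemma 4.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $t>0$.*

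*(a) If $Z_i\in[0,1]$, then $\frac1n\sum_iZ_i\ge\frac12\mathbb EZ_1-t/n$ with probability at least $1-e^{-t}$.*

*(b) Let $\mathcal F$ be a countable class with $\mathbb Ef(Z_1)=0$, $|f|\le c$ and $\mathbb Ef(Z_1)^2\le\tau^2$ for all $f\in\mathcal F$. Let $S=\sup_f\frac1n\sum_if(Z_i)$. With probability at least $1-e^{-t}$,*
$$
S\le2\,\mathbb ES+\tau\sqrt{\frac{2t}n}+\frac{4ct}{3n}.
$$

*(c) If $Z_i\in\mathbb R^d$ are integrable and $\varepsilon_i$ are independent random signs, then*
$$
\mathbb E\sup_{\|e\|=1}\sum_i\big(|\langle Z_i,e\rangle|-\mathbb E|\langle Z_i,e\rangle|\big)\le2\,\mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|.
$$

*(d) If $\Gamma\sim\mathcal N(0,I_d)$, then $\|\Gamma\|\le\sqrt d+\sqrt{2t}$ with probability at least $1-e^{-t}$.*

Part (a) follows from Markov's inequality applied to $e^{-\sum_iZ_i}$, using $e^{-z}\le1-z/2$ on $[0,1]$.

Part (b) follows from Bousquet's inequality [20], which gives
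$$
S\le\mathbb ES+\sqrt{\frac{2t(\tau^2+2c\,\mathbb ES)}n}+\frac{ct}{3n}
$$
with the same probability. Our classes depend continuously on $e$, so a countable dense subset of the sphere suffices.

Part (c) is symmetrization followed by the contraction principle, and part (d) is Gaussian concentration; see [21].
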